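# One Unknown Bit Makes Exact Pay Optimization PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A gig economy platform that makes take-it-or-leave-it offers learns about its labor market from acceptances and rejections. We study the model of Delarue, Lian, and Qin, in which the only thing to learn is one bit: whether a known shift has raised all reservation wages. We prove that exact optimization is PSPACE-complete when the discrete wage distribution is part of the input and the number of workers is written in unary. Hardness holds with equally many requests and workers, and also over an infinite horizon with any fixed rational discount factor. It carries over to Bayesian pricing with two candidate demand curves and to partially observed Markov decision processes with two hidden states. With a single request, the value problem is NP-complete. We also show that optimal policies have no polynomial-size circuits in general unless PSPACE ⊆ P/poly. Without any complexity assumption, the optimal first offer can switch exponentially often as the belief increases. These results concern exact optimization: our instances have exponentially small profit gaps, as they must, since additive approximation is tractable.

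**Key words:** Gig economy, dynamic pricing, Bayesian learning, dynamic programming, computational complexity

## 1 Introduction

When a driver turns down a trip, the platform cannot tell whether the driver is unusually selective or a competitor has just announced a bonus. Each pay offer therefore serves two purposes: it may fill a request, and it reveals something about the market.

Delarue, Lian, and Qin (hereafter DLQ) study this tradeoff in a minimal form. Each reservation wage is an independent individual term plus a global factor equal to either $0$ or $c$. The global factor never changes, and the platform's belief about it is a single number. DLQ give an exact dynamic programming algorithm, observe that its running time grows rapidly, and turn to heuristics. This leaves open whether the difficulty lies in their algorithm or in the problem.

There are reasons to expect a better algorithm. The value function is convex in one variable. When the global factor is known, optimal pay is monotone in the numbers of requests and workers. Moreover, the classical PSPACE-hardness proofs for partially observed Markov decision processes (POMDPs) store a Boolean formula in a large hidden state space, which this model lacks.

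In this paper, we show that one hidden bit is as hard as a general finite-horizon POMDP. When the wage distribution is part of the input, computing the optimal profit or recognizing an optimal first offer is PSPACE-complete (Theorem 1). Requests need not be scarce, so the result also covers the classical problem of a seller who faces one of two known demand curves. At the other extreme, with one request and many workers, the value problem is NP-complete (Theorem 2).

We then ask whether the optimal policy could be computed offline and stored. For every problem in PSPACE and every input length, we build one market whose optimal first offer solves that problem, with the input encoded in the belief (Theorem 3). We also exhibit markets with $n$ workers and $O(n)$ wage types whose value function has at least $2^{n/3}$ linear pieces (Theorem 4).

The idea behind these results is that a belief can act as both a program counter and a memory. Its leading digits determine which offers are worth considering. Its trailing digits record a sum of numbers chosen by the platform and by the workers. We arrange profits so that the platform wants this sum to hit a target exactly.

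Section 2 reviews the literature and Section 3 describes the model. Sections 4 and 5 state the results, Section 6 explains the construction, and Section 7 treats approximation. Proofs are in the appendices.

## 2 Related literature

**Pricing and learning.** Bayesian price experimentation goes back to Rothschild (1974). McLennan (1984) and Harrison et al. (2012) study a seller with two candidate demand curves, focusing on incomplete learning and on the regret of simple policies. Some two-hypothesis problems are easy: Feldman (1962) shows that the myopic rule is optimal for a symmetric two-armed bandit. On the labor side, Ma et al. (2026) optimize sequential offers when the wage distributions are known. We address the exact Bayesian optimum with many pay levels.

**Complexity of partially observed control.** Finite-horizon POMDPs have piecewise linear convex value functions (Smallwood and Sondik 1973) and are PSPACE-complete (Papadimitriou and Tsitsiklis 1987). Hardness persists when the hidden variable is a fixed model index (Chadès et al. 2012, Steimle et al. 2021), with the numbers of models and observed states allowed to grow. For two models, Raskin and Sankur (2014) prove NP-hardness of a reachability problem using a graph of observed states. Liu (2026) proves hardness of exact Bayesian decisions when signals are described by samplers. Our main instances have two hidden states, two observations, explicit probabilities, and the same actions and rewards in every period. We know of no earlier hardness result under these restrictions.

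**Tools.** We reduce from quantified subset sum (Travers 2006, Fearnley and Jurdziński 2015). Haase and Kiefer (2015) use this problem for decision processes that carry an explicit cost counter; here the belief must supply the counter. We also use the quadratic scoring rule of Brier (1950), the performance difference identity (Kakade and Langford 2002), and the familiar device of perturbing an equal-revenue distribution.

## 3 Model Description

### 3.1 Basic Assumptions

We use the model of DLQ. A platform has $m$ requests, each worth $v$, and approaches $n$ workers in sequence. Worker $i$ accepts pay $p\ge0$ if $p\ge W_i+C$. The $W_i$ are independent draws from a known distribution $F$ with support $\mathcal W=\{w_1,\dots,w_K\}\subset[0,\infty)$. The global factor is $C=\theta c$, where $c>0$ is known and the hidden bit $\theta$ equals $1$ with probability $\mu$.

An acceptance earns $v-p$ and removes a request. After a rejection, the request is canceled with probability $q$. Let $V(m,n,\mu)$ be the optimal expected profit. When $m=n$, requests cannot run out early, and $q$ is irrelevant.

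We also consider the *discounted model*. It has unlimited requests and workers, and the profit from offer $t=0,1,\dots$ is weighted by $\gamma^t$.

### 3.2 The Platform's Problem

Call $\{0\}\cup\mathcal W\cup(\mathcal W+c)$ the *candidate* offers. Rounding any other offer down to a candidate changes no response. It strictly raises profit if the offer has a positive chance of acceptance. It therefore suffices to consider decision trees of candidate offers.

Write $Q(p,\mu)$ for the best expected profit when the first offer is $p$. We study two problems.

- **VALUE:** given a market, a belief and a threshold, is the optimal profit at least the threshold?
- **OFFER:** given a market, a belief and a pay level, is that pay an optimal first offer?

The numbers $m$ and $n$ are written in unary, so hardness cannot come from an exponentially long horizon. All other data are rationals written in binary, and $F$ is an explicit list of wages and probabilities.

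## 4 The Complexity of Optimal Pay

**Theorem 1.** *VALUE and OFFER are PSPACE-complete. Both are hard even when $m=n$, $v=2$, $c=3/4$, $\mu=1/2$, and $q$ is any fixed rational in $[0,1]$. For every fixed rational $\gamma\in(0,1)$, both are PSPACE-hard in the discounted model with the same $v$, $c$ and $\mu$.*

Thus no exact algorithm runs in polynomial time unless P = PSPACE. Since the capacity constraint plays no role, the result transfers to two standard models.

**Corollary 1.** *The analogous value and first-action problems are PSPACE-complete for a horizon written in unary, and PSPACE-hard for any fixed rational discount factor in $(0,1)$, in each of the following settings:*

1. *Bayesian pricing with unlimited inventory, a finite price list given as input, and two candidate decreasing demand curves.*
2. *Stationary POMDPs with two hidden states, two observations, and a hidden state that never changes.*

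DLQ emphasize markets with more workers than requests. When $q=1$, we have $V(m,n,\mu)=V(m,m,\mu)$ for all $n\ge m$, so Theorem 1 applies there too. Hardness also survives with just one request.

**Theorem 2.** *VALUE is NP-complete when $m=1$, even with $q=1/2$, $v=2$, $c=1/2$ and $\mu=1/2$.*

## 5 Structure of the Optimal Pay Policy

A platform might accept a long offline computation if the result could be stored compactly. The next theorem shows that the difficulty remains when the market is fixed and only the belief varies.

**Theorem 3.** *Let $\mathcal L$ be a language in PSPACE. Given $\ell$, one can construct in time polynomial in $\ell$ a market with $m=n$ and two offers $p^{(0)},p^{(1)}$ with the following property. Each $\sigma\in\{0,1\}^\ell$ can be mapped in polynomial time to a belief at which the unique optimal first offer is $p^{(1)}$ if $\sigma\in\mathcal L$, and $p^{(0)}$ otherwise.*

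**Corollary 2.** *Suppose that, for every market and every $b$, some Boolean circuit maps each $b$-bit rational belief to an optimal first offer, and has size polynomial in $b$ and the length of the market's description. Then PSPACE ⊆ P/poly.*

For the line-segment representation used by DLQ, we obtain an unconditional bound.

**Theorem 4.** *For every $N\ge1$, there is a market with $m=n=3N$ and $K=12N+7$ in which the unique optimal first offer alternates between two pay levels along an increasing sequence of $2^N$ beliefs. Its value function has at least $2^N$ linear pieces.*

In particular, a stronger belief that wages are high can lower the optimal offer, and it can do so exponentially many times.

## 6 How a Belief Stores a Computation

### 6.1 Sum Games

**Definition 1 (Sum game).** A sum game consists of integers $d_j\ge1$ and $e_j\ge0$ for $j=0,\dots,N-1$, and an integer target $\tau\ge0$. A running sum starts at $s\in\{0,\dots,\tau\}$. In round $j$, a player who sees the past chooses $\xi_j\in\{0,1\}$ and adds $\xi_jd_j$. A fair coin then adds $0$ or $e_j$. Let $P(s,\xi)$ be the minimum expected squared difference between the final sum and $\tau$, given $\xi_0=\xi$.

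The following is a version of the standard hardness result for quantified subset sum.

**Lemma 1.** *Let $\Pi(\sigma,\xi)$ be a PSPACE predicate of a string $\sigma$ and a bit $\xi$. In time polynomial in $\ell$, one can compute a sum game from $\ell$, and a starting sum $s(\sigma)$ from $\sigma\in\{0,1\}^\ell$, such that $P(s(\sigma),\xi)=0$ if $\Pi(\sigma,\xi)$ holds and $P(s(\sigma),\xi)\ge2^{-N}$ otherwise.*

### 6.2 Simulating a Sum Game with Pay Offers

Our main technical result is that a market can reproduce any sum game.

**Proposition 1.** *Consider either the model with $m=n=3N$ or the discounted model with a fixed rational $\gamma\in(0,1)$. Let $v=2$ and $c=3/4$. From a sum game with $N$ rounds, one can compute in polynomial time a distribution $F$ with $12N+7$ types, distinct offers $p^{(0)},p^{(1)}$, and rationals $\delta,\eta>0$ with the following properties. For each $s\in\{0,\dots,\tau\}$, at the belief $\mu_s=(1+\delta s)/(2+\delta s)$:*

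1. *Every optimal first offer is $p^{(0)}$ or $p^{(1)}$.*
2. *For a number $B(s)$ computable in polynomial time and both values of $\xi$,*
$$\big|Q(p^{(\xi)},\mu_s)-B(s)+\eta P(s,\xi)\big|\le\eta\,2^{-N-2}.$$

In the construction, an acceptance roughly halves the odds of $\theta=1$, and a rejection multiplies them by roughly $8$. The odds therefore stay close to $2^z$ for an integer *level* $z$. A scoring rule makes only one or two offers attractive at each level.

Round $j$ takes place at level $5j$. Its two offers are nearly identical, but a rejection of one of them adds $d_j$ to the trailing digits of the odds. After that rejection, the sequences "accept, reject" and "reject, accept" both lead to level $5j+5$. They are almost equally likely and differ by $e_j$ in the trailing digits, so they act as the coin. Every other response sequence adds a huge number, after which adding any $d_j$ is unattractive.

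One obstacle remains. Expected profit is linear in the belief, whereas the squared miss is quadratic. However, the *change* in the squared miss from adding $d_j$ is linear in the current sum. We charge this change to the offer, and the charges telescope.

## 7 Approximately Optimal Pay

The gap $\eta$ in Proposition 1 is exponentially small. A standard discretization argument, in the spirit of Lovejoy (1991), shows that inverse-polynomial gaps cannot be hard.

**Proposition 2.** *For all $m,n,q$ and $\epsilon>0$, a policy within $\epsilon\max\{v,\max\mathcal W+c\}$ of optimal can be computed in time polynomial in the input length and $1/\epsilon$.*

By Proposition 1 and Lemma 1, the dependence on $\epsilon$ cannot be improved to a polynomial in $\log(1/\epsilon)$ unless P = PSPACE.

## 8 Conclusion and Discussion

A one-dimensional belief and a convex value function do not make optimal learning tractable. With one unknown bit, exact pay optimization already has the complexity of general finite-horizon partially observed control. This gives a formal reason to use approximate policies.

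Our results are worst-case statements, and they require many wage types specified to high precision. We do not know whether hardness persists for log-concave wage distributions. We also prove no matching upper bound for the discounted model.

# Appendices

## A Proofs: Sum Games

**Proof of Lemma 1.** We use the construction of Stockmeyer and Meyer (1973). In time polynomial in $\ell$, it gives a prenex quantified Boolean formula, with free variables $\sigma_1,\dots,\sigma_\ell,\xi$, that is equivalent to $\Pi$ on strings of length $\ell$. Its matrix may be taken to be a conjunction of clauses with at most three literals each. Append a last clause $\xi\vee\xi'$, where $\xi'$ is a new innermost existential variable. This does not change the truth value.

Number the clauses $i=1,\dots,I$. Give each literal the number $\sum10^i$, summed over the clauses that contain it. Each variable contributes the number of its true literal. For each clause $i$, add two innermost existential slack variables, each contributing $0$ or $10^i$. No digit exceeds $5$, so there are no carries. Hence the slack variables can bring the total to $3\sum_i10^i$ exactly when all clauses are satisfied.

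Each variable contributes one of two numbers. Subtract the smaller one from both and from the target, and call the resulting target $\tau$. Let $s(\sigma)$ be the remaining contribution of $\sigma_1,\dots,\sigma_\ell$. Without slack, no assignment exceeds the original target, so $0\le s(\sigma)\le\tau$. Because of the last clause, $\xi$ contributes a positive number when true and zero when false.

Make $\xi$ the first move. Then, in quantifier order, let existential variables be moves and universal variables be coins. Insert zero increments so that moves and coins alternate. Finally, replace each $d_j=0$ by $\tau+1$, which cannot help the player hit the target.

If $\Pi(\sigma,\xi)$ holds, some strategy hits $\tau$ for every coin sequence. Otherwise, every deterministic strategy misses by at least $1$ on at least one of the $2^N$ coin sequences. ∎

## B Proofs: Simulating a Sum Game

We first construct an auxiliary problem in which rewards can be chosen freely. We then realize it with pay offers.

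### B.1 Notation

Let $S=2+\tau+\sum_j(d_j+e_j)$, and set
$$L=C_0\,(N+\lceil\log_2S\rceil),\qquad \Lambda=2^L,\qquad \delta=\Lambda^{-3},$$
where $C_0$ is a large integer constant. In the finite model, put $\gamma=1$ and $H=3N$. In the discounted model, put $H=L^2$.

We write $\tilde O(t)$ for a quantity of absolute value at most $t\,(2^NSH)^{C_1}$, where $C_1$ depends only on $\gamma$. Since $H\le L^2$, a large enough $C_0$ makes each $\tilde O(1/\Lambda)$ term below smaller than any prescribed fixed power of $(2^NSH)^{-1}$. We fix such a $C_0$.

### B.2 The Auxiliary Problem

In each period $t=0,\dots,H-1$, a decision maker selects an *experiment* $k$. She observes outcome A with probability $a_k^\theta$ and outcome R otherwise. She receives an unobserved reward $\gamma^tr_k^\theta$. The prior odds of $\theta=1$ are $1+\delta s$.

The experiment with *ratio* $\rho>1$ has
$$a^0=\frac{2\rho-2}{2\rho-1},\qquad a^1=\frac{a^0}{2}.$$
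Outcome A multiplies the odds by exactly $1/2$, and outcome R multiplies them by exactly $\rho$. All our ratios will be $8+\tilde O(1/\Lambda)$, so $a^0=14/15+\tilde O(1/\Lambda)$.

**Levels.** The level of a history is three times its number of R outcomes minus its number of A outcomes. The edge $(z,\mathrm A)$ leads from level $z$ to $z-1$, and the edge $(z,\mathrm R)$ leads to $z+3$. The *regular* edges are
$$(5j,\mathrm R),\quad(5j+3,\mathrm A),\quad(5j+2,\mathrm R),\quad(5j+3,\mathrm R),\quad(5j+6,\mathrm A),\qquad 0\le j<N.$$

Give each edge a factor $\lambda$. It equals $1+\delta e_j$ on $(5j+3,\mathrm R)$, equals $1$ on the other regular edges, and equals $1+1/\Lambda$ on all irregular edges. For all integers $z$, define reference odds $o_z$ and ratios $\rho_z$ by
$$o_0=1,\qquad o_z=2\lambda(z,\mathrm A)\,o_{z-1},\qquad \rho_z=\lambda(z,\mathrm R)\,\frac{o_{z+3}}{o_z}.\tag{1}$$

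Let $\bar z$ be the element of $\{-1,\dots,5N+1\}$ nearest to $z$. For $z\le-1$ and for $z\ge5N+1$, we have $\rho_z=8(1+1/\Lambda)^4$. Hence $\rho_z=\rho_{\bar z}$ for all $z$.

**Default experiments.** For $-1\le z\le5N+1$, the experiment $D_z$ has ratio $\rho_z$ and rewards
$$r^0=-\nu_z^2,\qquad r^1=-(1-\nu_z)^2,\qquad\text{where }\nu_z=\frac{2^z}{1+2^z}.\tag{2}$$
At belief $\nu$, its expected reward is $-(\nu-\nu_z)^2-\nu(1-\nu)$.

The *default policy* uses $D_{\bar z}$ at level $z$. Let $U_t^\theta(z)$ be its value under $\theta$ from period $t$ and level $z$, discounted to period $t$. Thus $U_H^\theta=0$ and $|U_t^\theta|\le H$. Define the advantage of experiment $k$ by
$$\Delta_t^\theta(k,z)=r_k^\theta+\gamma a_k^\theta U_{t+1}^\theta(z-1)+\gamma(1-a_k^\theta)U_{t+1}^\theta(z+3)-U_t^\theta(z).$$
In particular, $\Delta_t^\theta(D_{\bar z},z)=0$.

**Alternative experiments.** For $0\le j<N$, the experiment $E_j$ has ratio $(1+\delta d_j)\rho_{5j}$. Put
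$$\tau_j=\tau-\frac12\sum_{i\ge j}e_i,\qquad \kappa_j=2\Big(\frac{3375}{28\gamma^3}\Big)^j,\qquad \hat s_j(x,y)=\frac1\delta\Big(\frac{y}{x\,o_{5j}}-1\Big).$$
Choose the rewards of $E_j$ so that, for all $x,y>0$,
$$x\Delta_{3j}^0(E_j,5j)+y\Delta_{3j}^1(E_j,5j)=-\Lambda^{-4}\kappa_j\,x\,\Big[2d_j\big(\hat s_j(x,y)-\tau_j\big)+d_j^2\Big].\tag{3}$$
The right side is linear in $(x,y)$, so (3) determines the two rewards. Its coefficients are $\tilde O(1/\Lambda)$.

The outcome probabilities of $E_j$ and $D_{5j}$ differ by $\tilde O(\delta)$. Subtracting their advantages gives, for every $t$,
$$\Delta_t^\theta(E_j,5j)=r_{E_j}^\theta-r_{D_{5j}}^\theta+\tilde O(\delta).$$
Consequently,
$$r_{E_j}^\theta=r_{D_{5j}}^\theta+\tilde O(1/\Lambda),\qquad \Delta_t^\theta(E_j,5j)=\Delta_{3j}^\theta(E_j,5j)+\tilde O(\delta).\tag{4}$$

There are $J=6N+3$ experiments, and all rewards lie in $[-2,2]$. None of them depends on $s$. The values $U$ come from a recursion of depth $H$ over $O(H^2)$ reachable states. All data are therefore rationals computable in polynomial time.

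### B.3 Auxiliary Results

Call a choice at level $z$ *conforming* if it is $D_{\bar z}$, or if it is $E_j$ and $z=5j$.

**Lemma 2.** *At any history of level $z$, replace a nonconforming choice by $D_{\bar z}$ and keep the rest of the decision tree. The conditional value from that history increases by at least $2^{-10N-7}$.*

**Proof.** Whatever experiments were used, the posterior odds are $2^z(1+\tilde O(1/\Lambda))$. The belief is therefore $\nu_z+\tilde O(1/\Lambda)$.

By (4), the rewards of the nonconforming choice are within $\tilde O(1/\Lambda)$ of those of some $D_{z'}$ with $z'\ne\bar z$. The number $\nu_{\bar z}$ lies weakly between $\nu_z$ and $\nu_{z'}$. Up to $\tilde O(1/\Lambda)$, the immediate gain is thus
$$(\nu_z-\nu_{z'})^2-(\nu_z-\nu_{\bar z})^2\ \ge\ (\nu_{\bar z}-\nu_{z'})^2\ \ge\ 2^{-10N-6}.$$

Under each $\theta$, the replacement changes the outcome probabilities by $\tilde O(1/\Lambda)$. Both subtrees have values in $[-2H,2H]$, so the continuation value changes by $\tilde O(1/\Lambda)$. ∎

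**Lemma 3.** *Identify $\xi=0$ with first experiment $D_0$ and $\xi=1$ with first experiment $E_0$. The optimal value given $\xi$ is*
$$B_0(s)-\Lambda^{-4}\big(P(s,\xi)+\tilde O(1/\Lambda)\big),$$
*where $B_0(s)$ is computable in polynomial time.*

**Proof.** All histories have positive probability, so by Lemma 2 we may restrict attention to conforming policies. Fix one. For a history $h$, let $x_h$ and $y_h$ be the joint probabilities of $h$ with $\theta=0$ and with $\theta=1$. Let $z_h$ be its level and $k_h$ the experiment chosen there. Telescoping the definition of $\Delta$ shows that the policy's value minus the default policy's value equals
$$\sum_{|h|<H}\gamma^{|h|}\Big[x_h\Delta^0_{|h|}(k_h,z_h)+y_h\Delta^1_{|h|}(k_h,z_h)\Big].\tag{5}$$
Only histories that use some $E_j$ contribute.

By (1) and induction on $|h|$,
$$\frac{y_h}{x_h\,o_{z_h}}=(1+\delta s)\prod_{\text{edges of }h}\lambda\ \prod_{\substack{\text{uses of some }E_i\text{ in }h\\ \text{with outcome R}}}(1+\delta d_i).\tag{6}$$
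Call $h$ *live* if all its edges are regular, and *dead* otherwise.

*Step 1: Dead histories.* Suppose $h$ is dead and has level $5j$. Every factor in (6) is at least $1$, and one equals $1+1/\Lambda$. Hence $\hat s_j(x_h,y_h)\ge\Lambda^2$. Also $y_h/x_h=\tilde O(1)$. Since $\kappa_j\ge2$, $d_j\ge1$ and $\tau_j\le S$, equations (3) and (4) bound the bracket in (5) for $E_j$ by
$$x_h\big[-\Lambda^{-2}+\tilde O(\Lambda^{-3})\big]<0.$$
Using the default at all dead histories removes these negative terms. It changes no live term, because every prefix of a live history is live. We may therefore assume that the policy does so.

*Step 2: Live histories.* The live histories at level $5j$ are exactly the $2^j$ strings of $j$ blocks, each block being RAR or RRA. Interpret RRA in block $i$ as the coin adding $e_i$, and the use of $E_i$ as $\xi_i=1$. The remaining policies then correspond exactly to strategies in the sum game.

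Let $s_j$ be the running sum at the start of round $j$. For a live history at level $5j$, equation (6) gives $\hat s_j=s_j+\tilde O(\delta)$. Each block contains one A and two R outcomes, so
$$x_h=\frac12\Big(\frac{14}{3375}\Big)^j\big(1+\tilde O(1/\Lambda)\big),\qquad \gamma^{3j}\kappa_jx_h=2^{-j}\big(1+\tilde O(1/\Lambda)\big).$$
Put $X_j=s_j-\tau_j$. By (3), uniformly over strategies, the sum (5) equals
$$-\Lambda^{-4}\Big(\mathbb E\sum_j\xi_j(2d_jX_j+d_j^2)+\tilde O(1/\Lambda)\Big),$$
where the expectation is over fair coins.

*Step 3: Telescoping.* Set $\tau_N=\tau$, so that $X_N$ is the final miss. We have $X_{j+1}=X_j+\xi_jd_j\pm e_j/2$, with a fair sign independent of the past. Hence
$$\mathbb E\sum_j\xi_j(2d_jX_j+d_j^2)=\mathbb EX_N^2-X_0^2-\frac14\sum_je_j^2.$$
Minimize over strategies with $\xi_0=\xi$. The claim follows with $B_0(s)$ equal to the default policy's value plus $\Lambda^{-4}\big(X_0^2+\frac14\sum_je_j^2\big)$. ∎

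### B.4 Proof of Proposition 1

*Step 1: The wage distribution.* Number the experiments so that $a_1^0\le\dots\le a_J^0$. Set
$$\zeta=\Lambda^{-5},\qquad\varepsilon=\Lambda^{-10},\qquad\alpha_k=a_k^0+k\zeta,\qquad p_k=2-1/\alpha_k.$$
The $p_k$ are strictly increasing and equal $13/14+\tilde O(1/\Lambda)$. Let $F$ have atoms at the points $p_k-c$, the points $p_k$, and $2$, with
$$F(p_k-c)=\alpha_k\big(\tfrac12+\varepsilon r_k^1\big),\qquad F(p_k)=\alpha_k\big(1+\varepsilon r_k^0\big),\qquad F(2)=1.$$
Within each of the two groups, consecutive values increase by at least $\zeta/2-4\varepsilon>0$. The groups have values near $7/15$ and $14/15$. Thus $F$ is a distribution on $2J+1=12N+7$ positive wages.

*Step 2: Only the $p_k$ are used.* The expected one-period profits of the candidate offers are as follows.

| Offer | $\theta=0$ | $\theta=1$ |
|---|---|---|
| $p_k$ | $1+\varepsilon r_k^0$ | $1/2+\varepsilon r_k^1$ |
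| $p_k-c$ | $17/20+\tilde O(1/\Lambda)$ | $0$ |
| $p_k+c$ | $3/10+\tilde O(1/\Lambda)$ | $3/10+\tilde O(1/\Lambda)$ |
| $0,\ 2,\ 2+c$ | at most $0$ | at most $0$ |

Consider the first $H$ periods. If a policy uses a candidate outside the first row, replace that offer and all subsequent ones by $p_1$. Under either $\theta$, the conditional gain is at least $1/10-4\varepsilon H>1/20$. So optimal play uses only the $p_k$, including after any first offer $p_k$.

*Step 3: Comparison with the auxiliary problem.* A decision tree of offers $p_k$ earns
$$\Big(1-\frac{\mu_s}2\Big)\sum_{t<H}\gamma^t+\varepsilon\,\mathbb E\sum_{t<H}\gamma^tr^\theta_{k_t}.$$
The acceptance probabilities of $p_k$ differ from $a_k^\theta$ by $\tilde O(\zeta)$. Coupling the two processes for $H$ periods shows that the last expectation is within $\tilde O(\zeta)$ of the tree's auxiliary value.

Let $p^{(0)}$ and $p^{(1)}$ be the offers corresponding to $D_0$ and $E_0$. Put $\eta=\Lambda^{-14}$ and $B(s)=(1-\mu_s/2)\sum_{t<H}\gamma^t+\varepsilon B_0(s)$. By Lemma 3, over $H$ periods,
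$$Q(p^{(\xi)},\mu_s)=B(s)-\eta\big(P(s,\xi)+\tilde O(1/\Lambda)\big).\tag{7}$$
By Lemma 2 and Step 2, every other candidate first offer is suboptimal by at least $\varepsilon2^{-10N-8}$. A noncandidate offer is either strictly worse than its rounding or equivalent to offering $0$. This proves both claims in the finite model.

*Step 4: Discounting.* In the discounted model, the periods from $H=L^2$ onward contribute at most $2\gamma^{L^2}/(1-\gamma)\le\Lambda^{-15}$ in absolute value to any policy of candidate offers. This is absorbed by the error in (7) and is far smaller than $\varepsilon2^{-10N-8}$. Both claims follow. ∎

## C Proofs: Complexity and Structure of Optimal Pay

**Proof of Theorem 1.** *Membership.* Evaluate the tree of candidate offers, responses and cancellations depth first, carrying the two joint probabilities of the current history with $\theta$. The depth is at most $n$. If $D$ is a common denominator of the input, all intermediate numbers have denominator dividing $D^{O(n)}$ and have polynomial length. Hence the optimal profit and $Q(p,\mu)$ are computable exactly in polynomial space.

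*Hardness.* Let $\mathcal L$ be a language in PSPACE and $\sigma$ an input. After applying Lemma 1, replace the starting sum $s(\sigma)$ by $0$ and the target $\tau$ by $\tau-s(\sigma)$. This leaves $P$ unchanged. Then apply Proposition 1 with $s=0$, so that the belief is $1/2$.

For VALUE, let $\Pi(\sigma,\xi)$ say that $\sigma\in\mathcal L$. The optimal profit is at least $B(0)-\eta2^{-N-1}$ exactly when $\sigma\in\mathcal L$.

For OFFER, let $\Pi(\sigma,\xi)$ say that $\xi=\mathbb 1[\sigma\in\mathcal L]$. This predicate is in PSPACE. The correct bit has $P=0$ and the other has $P\ge2^{-N}$. So the unique optimal first offer is $p^{(1)}$ if $\sigma\in\mathcal L$, and $p^{(0)}$ otherwise. ∎

**Proof of Corollary 1.** Use the prices $2-p_k$, with purchase probabilities $F(p_k-\theta c)$. These decrease with price, and the expected revenues form the first row of the table in Appendix B.4. Steps 3 and 4 there apply unchanged. The same instance is a POMDP of the stated form. Membership follows by depth-first evaluation as above. ∎

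**Proof of Theorem 3 and Corollary 2.** Use the predicate $\xi=\mathbb 1[\sigma\in\mathcal L]$, but do not shift the target. The game, and therefore the market, depends only on $\ell$. Map $\sigma$ to $\mu_{s(\sigma)}$ and apply Proposition 1. For the corollary, compose this map with the assumed circuit and test whether the output is $p^{(1)}$. This gives polynomial-size circuits for $\mathcal L$. ∎

**Proof of Theorem 4.** Take $d_j=2^j$, $e_j=0$ and $\tau=2^N-1$. If $\xi\equiv\tau-s\pmod2$, binary expansion gives $P(s,\xi)=0$. Otherwise the final miss is odd, so $P(s,\xi)\ge1$. By Proposition 1, the unique optimal first offer alternates along $\mu_0<\mu_1<\dots<\mu_\tau$.

The value function is the maximum of finitely many affine functions, one per decision tree. On each linear piece, a single tree is therefore optimal throughout. No piece can contain two consecutive beliefs $\mu_s$, so there are at least $2^N$ pieces. ∎

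## D Proofs: A Single Request

**Proof of Theorem 2.** When $m=1$, a policy is a list of $n$ candidate offers, and its profit can be computed in polynomial time. So VALUE is in NP.

For hardness, we reduce from subset sum, viewed as a sum game with $e_j=0$ and $s=0$. Let $P^*=\min_\xi P(0,\xi)$. Then $P^*=0$ for a yes-instance and $P^*\ge1$ otherwise. Use the notation of Appendix B.1 with $\gamma=1/2$ and $n=H=L^2$, and keep $\zeta=\Lambda^{-5}$ and $\varepsilon=\Lambda^{-10}$.

*Step 1: An auxiliary problem that stops at A.* Put $(u^0,u^1)=(2/3,2/5)$. An experiment with *margin* $g$ has $a^\theta=u^\theta/(2g-u^\theta)$. At $g=1$, these probabilities are $(1/2,1/4)$. The ratio $(1-a^1)/(1-a^0)$ then equals $3/2$, and its logarithmic derivative in $g$ is $-13/12$.

Outcome A ends the process, so there is just one surviving history in each period $t$. Let $o_t=(3/2)^t$. The defaults $D_0,\dots,D_N$ have margin $1$ and the rewards (2), now with $\nu_t=o_t/(1+o_t)$. The default policy uses $D_{\min\{t,N\}}$ in period $t$ and has values $U_t^\theta$. Advantages are
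$$\Delta_t^\theta(k)=r_k^\theta+\tfrac12(1-a_k^\theta)U_{t+1}^\theta-U_t^\theta.$$

For $j<N$, the alternative $E_j$ has margin $1-\frac{12}{13}\delta d_j$, and hence ratio $\frac32(1+\delta d_j+\tilde O(\delta^2))$. Define its rewards by
$$x\Delta_j^0(E_j)+y\Delta_j^1(E_j)=-2\cdot4^j\Lambda^{-4}x\Big[2d_j\Big(\frac{y/(xo_j)-1}{\delta}-\tau\Big)+d_j^2\Big].$$
These rewards are within $\tilde O(1/\Lambda)$ of those of $D_j$.

Under any policy, the belief in period $t$ is $\nu_t+\tilde O(\delta)$. As in Lemma 2, replacing a choice other than $D_{\min\{t,N\}}$ or $E_t$ by the default gains at least $2^{-O(N)}$ immediately and changes the continuation value by $\tilde O(\delta)$. So optimal policies correspond to vectors $(\xi_j)$.

In period $j$, we have $2^{-j}x=\frac12\,4^{-j}(1+\tilde O(\delta))$ and $(y/(xo_j)-1)/\delta=\sum_{i<j}\xi_id_i+\tilde O(\delta)$. Summing advantages as in (5) and telescoping, the optimal auxiliary value is the default value plus
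$$\Lambda^{-4}\big(\tau^2-P^*+\tilde O(1/\Lambda)\big).\tag{8}$$

*Step 2: The market.* Number the experiments by nonincreasing margin $g_k$. Put $g_k'=g_k-k\zeta$ and $p_k=2-g_k'$. With $c=1/2$, let $F$ have atoms at the points $p_k-c$, the points $p_k$, and $2$, where
$$F(p_k-\theta c)=\frac{u^\theta+2\varepsilon r_k^\theta}{2g_k'-u^\theta}\quad(\theta=0,1),\qquad F(2)=1.$$
The two groups of values lie near $1/4$ and $1/2$. Each increases in $k$, because $\varepsilon/\zeta=\Lambda^{-5}$. So $F$ is a distribution.

Credit the platform with $u^\theta$ if the request is still open after the last worker. This changes every policy's value by at most $2^{-n}\le\Lambda^{-15}$. By telescoping, the profit under $\theta$ becomes
$$u^\theta+\sum_{t<n}\Pr\nolimits_\theta(\text{request open in period }t)\,G^\theta(\text{offer in period }t),$$
where
$$G^\theta(p)=F(p-\theta c)\big(2-p-u^\theta/2\big)-u^\theta/2.$$

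By construction, $G^\theta(p_k)=\varepsilon r_k^\theta$. Up to $\tilde O(1/\Lambda)$, the pair $(G^0,G^1)$ is $(-1/24,-1/5)$ at $p_k-c$ and $(-1/4,-1/20)$ at $p_k+c$. At $0$, $2$ and $2+c$, both entries are at most $-1/5$. Replacing any such offer and its successors by $p_1$ is therefore an improvement.

For lists of offers $p_k$, the sum above, averaged over $\theta$, is $\varepsilon$ times the auxiliary value, up to $\tilde O(\varepsilon\zeta)$. By (8),
$$V(1,n,1/2)=B'-\Lambda^{-14}\big(P^*+\tilde O(1/\Lambda)\big)$$
for a number $B'$ computable in polynomial time. The threshold $B'-\Lambda^{-14}/2$ decides the subset sum instance. ∎

## E Proofs: Approximately Optimal Pay

**Proof of Proposition 2.** Let $M=\max\{v,\max\mathcal W+c\}$. Describe a policy of candidate offers by its pair of expected profits under $\theta=0$ and $\theta=1$. This pair lies in $[-nM,nM]^2$. Partition that square into cells of side $\epsilon M/n$.

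Process the states $(m',n')$ in increasing order of $n'$. Form every policy that consists of a candidate first offer and a retained continuation for each of the three outcomes: acceptance, rejection with cancellation, and rejection without cancellation. Retain one such policy in each occupied cell. This takes time polynomial in the input length and $1/\epsilon$.

Under each $\theta$, a policy's profit is its immediate profit plus an average of its continuation profits. By induction, every policy at $(m',n')$ is within $n'\epsilon M/n$, in both coordinates, of a retained one. At $(m,n)$, return the retained policy with the highest expected profit under $\mu$. ∎
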